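\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\wt}{\widetilde{\theta}}
\newcommand{\wh}{\widehat{\theta}}
\newcommand{\wb}{\widehat{\beta}}
\newcommand{\wj}{\widehat{\jmath}}

\begin{document}

\title{Robust and consistent slope estimation for functional logistic regression models: a heavy--tail dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when the slope of a functional logistic regression model has an estimator that is both consistent and resistant to gross errors. For Gaussian or bounded covariates it has none: every consistent estimator has asymptotic breakdown point zero. Heavy--tailed covariates reverse this conclusion, although the problem remains ill--posed. We give a necessary and sufficient condition for general covariate distributions. For elliptical processes it says that the projections of the covariate have no exponential moments. In that case a two--step estimator, which knows neither the proportion of outliers nor any bound on the size or smoothness of the slope, is strongly consistent, has breakdown point as close to one as desired, and has a maximum bias that vanishes with the contamination. For Student processes with $q>1$ degrees of freedom, adapting to both the smoothness and the contamination divides the exponent of the bias by $q+1$, and this factor is sharp.
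\end{abstract}

\noindent\textbf{Keywords:} Breakdown Point; Functional Data Analysis; Ill--posed Problems; Logistic Regression Models; Maximum Bias

\noindent\textbf{AMS Subject Classification:} 62F35; 62G20; 62R10

\section{Introduction}

Binary outcomes are often predicted from curves, such as spectra, heart rate recordings or hourly prices. The functional logistic regression model is popular for this task because its slope function shows which parts of the curve affect the outcome. Recovering that function is an ill--posed problem and calls for regularization. Likelihood--based procedures were studied by Cardot and Sarda (2005) and M\"uller and Stadtm\"uller (2005), and minimax rates for the slope were obtained by Dou et al.\ (2012).

Such procedures are sensitive to outliers. For euclidean covariates, robust alternatives were developed by Bianco and Yohai (1996) and Croux and Haesbroeck (2003). For functional covariates, proposals were made by Denhere and Billor (2016), Mutis et al.\ (2022), Kalogridis (2023) and Boente and Valdora (2023), in parallel with work on the functional linear model by Maronna and Yohai (2013) and Boente et al.\ (2020). Our starting point is Boente and Valdora (2023), who combine weighted $M$--estimators with sieves. They seek an estimator of the slope that resists outliers and is consistent, in the $L^2$ or the uniform norm, for possibly unbounded covariates whose law gives no mass to hyperplanes. Their theory concerns clean samples, and resistance is assessed numerically. This leaves open whether any estimator has both properties.

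There are reasons to expect a negative answer. No regularization method for an ill--posed linear equation converges under all small perturbations unless it uses the noise level (Bakushinskii, 1984). Hable and Christmann (2011, 2013), whose work is the closest to ours, showed that consistency conflicts with qualitative robustness in ill--posed learning problems. Liu and Gao (2019) proved that a density at a point cannot be estimated adaptively when both its smoothness and the proportion of arbitrary outliers are unknown.

However, the gross--error model of Huber (1964) is one--sided: observations are added, and none is removed. This is why the finite--dimensional maximum likelihood estimator of a logistic slope does not explode (Croux et al., 2002). It is also what allows Luo and Gao (2026) to build adaptive confidence intervals for a location parameter from extreme quantiles. We use the same feature in an ill--posed problem.

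The model is as follows. Let $F(t)=1/(1+e^{-t})$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and the norm of $L^2=L^2([0,1])$. For $\theta=(\alpha,\beta)$ put $f_\theta(x)=\alpha+\langle x,\beta\rangle$ and $p_\theta=F(f_\theta)$. We write $P_{\theta,\mu}$ for the law of $(y,X)\in\{0,1\}\times L^2$ when
\begin{equation}\label{eq:model}
X\sim\mu\qquad\text{and}\qquad \PP(y=1\mid X)=p_\theta(X).
\end{equation}
The design $\mu$ is unknown.

We show that the answer depends on the tails of $\mu$. When the covariates are Gaussian or bounded, an arbitrarily small proportion of outliers carries every consistent estimator arbitrarily far from the true slope. When they follow a Student process, one explicit estimator is consistent and robust, whatever the degrees of freedom, centre, scatter and slope. The reason is that a spurious component of the slope produces huge residuals at the largest clean curves, and added observations cannot hide those residuals. We obtain a necessary and sufficient condition for general designs, make it explicit for elliptical processes, and find the sharp cost of adaptation under polynomial tails.

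Section \ref{sec:est} defines the robustness measures and the estimator. Section \ref{sec:res} states the results, and Section \ref{sec:concl} concludes. The proofs are in the Appendix.

\section{The estimators}\label{sec:est}

As in Boente and Valdora (2023), slopes belong to a space $\HH$ which is either $L^2$ or $C([0,1])$, with its usual norm $\|\cdot\|_\HH$. On $\Theta=\R\times\HH$ we use the norm $|\theta|=|\alpha|+J(\beta)$. Here $J(\beta)=\|\beta\|$ if $\HH=L^2$, while for $\HH=C([0,1])$,
\[
J(\beta)=\|\beta\|_\infty+\sum_{k\ge1}2^{-k}\omega_k(\beta),\qquad \omega_k(\beta)=\sup_{|t-t'|\le1/k}|\beta(t)-\beta(t')| .
\]
In both cases $\|\beta\|\le\|\beta\|_\HH\le J(\beta)\le3\|\beta\|_\HH$, so $J$ imposes no smoothness. All designs in this paper satisfy the following condition, which is their assumption A11 for slopes in $L^2$.
\begin{enumerate}
\item[\textbf{A1}] $\mu(f_\theta=0)=0$ for every non--zero $\theta\in\R\times L^2$.
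\end{enumerate}

\subsection{Consistency and maximum bias}

An estimator is a sequence of Borel maps $T_n$ from samples of size $n$ into $\HH$. It is \emph{consistent at $\mu$} if $\|T_n-\beta\|_\HH\to0$ in probability under $P_{\theta,\mu}$ for every $\theta=(\alpha,\beta)\in\Theta$. It is \emph{consistent} if this holds at every design satisfying \textbf{A1}.

Fix a central model $P_0=P_{\theta_0,\mu}$, with $\theta_0=(\alpha_0,\beta_0)$, and an i.i.d.\ sequence from $P_0$, whose terms we call clean. For $0\le\epsilon<1$, let $\ZZ_n(\epsilon)$ be the set of samples of size $n$ that contain, in any positions, the first $\lceil(1-\epsilon)n\rceil$ clean observations. The other points are arbitrary and may depend on the clean ones. Define
\[
\Delta_n(\epsilon)=\sup_{z\in\ZZ_n(\epsilon)}\|T_n(z)-\beta_0\|_\HH,\qquad
B(\epsilon)=B(\epsilon,P_0)=\inf\{t:\PP(\Delta_n(\epsilon)>t)\to0\}.
\]
The events involved are analytic, hence universally measurable. We call $B(\epsilon)$ the \emph{maximum asymptotic bias}. The \emph{breakdown point} is the supremum of the $\epsilon$ with $B(\epsilon)<\infty$.

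A finite bias only excludes explosion, and logistic estimators can also fail by collapsing to zero. We therefore call $T_n$ \emph{bias--robust at $P_0$} if $B(0+)=\lim_{\epsilon\downarrow0}B(\epsilon)=0$. This excludes both failures for small $\epsilon$.

\subsection{A two--step proposal}\label{sec:proposal}

Write $s=2y-1$. The squared Pearson residual is
\[
\frac{(y-p_\theta(X))^2}{p_\theta(X)(1-p_\theta(X))}=e^{-sf_\theta(X)},
\]
and it has mean one under $P_{\theta,\mu}$. With $w(x)=1/(1+\|x\|)$, define
\[
L_n(\theta)=\frac1n\sum_{i=1}^n w(X_i)\{y_i-p_\theta(X_i)\}^2,\qquad
Q_{n,K}(\theta)=\frac1n\sum_{i=1}^n\min\{e^{-s_if_\theta(X_i)},K\}.
\]
Up to constants, $L_n$ is the weighted objective of Boente and Valdora (2023) with the loss $\rho(t)=2(1-e^{-t})$. The quantity $Q_{n,K}$ is a winsorized Pearson statistic.

Choose $\kappa\in(0,1)$ and a non--decreasing sequence of integers $K_j\ge j$ with $K_1=1$. For instance, one may take $\kappa=1/2$ and $K_j=2^{j-1}$. Put $a_j=1/\log(ej)$. We say that $\theta\in\Theta$ is \emph{acceptable at level $j$} if
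\begin{equation}\label{eq:accept}
|\theta|<j,\qquad L_n(\theta)<\inf_{|\vartheta|<j}L_n(\vartheta)+\frac{a_j}{j^2},\qquad Q_{n,K_j}(\theta)<1+a_j .
\end{equation}
Note that $\theta=0$ is always acceptable at level $1$.
\begin{description}
\item[Step 1.] Let $\wj$ be the largest $j$ with $K_j\le n^{1/10}$ at which some parameter is acceptable. Let the pilot $\wt$ be any parameter acceptable at level $\wj$.
\item[Step 2.] Let $\mathcal C_n$ be the set of $\theta\in\Theta$ such that $|f_\theta(X_i)-f_{\wt}(X_i)|<1/\wj$ for at least $\kappa n$ indices $i$. The estimator $\wh=(\widehat\alpha,\wb)$ is any element of $\mathcal C_n$ with $|\wh|<\inf_{\theta\in\mathcal C_n}|\theta|+1/\wj$.
\end{description}
Since $\wt\in\mathcal C_n$, we always have $|\wh|<\wj+1/\wj\le2\wj$. Both choices are made from open sets, so taking the first suitable term of a fixed dense sequence gives a Borel estimator. The results hold for any Borel choice.

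\subsection{On the role of the two steps}

The level $\wj$ is a regularization parameter that responds to the contamination. Outliers may lower it, which only forces more regularization. They may also raise it, but the terms of $Q_{n,K}$ are non--negative, so a high level certifies that few clean observations have very large residuals. Under heavy tails this forces the pilot to act on the clean curves almost like a parameter of moderate norm.

The pilot itself may still be huge, because it can fit outliers placed in directions where the clean curves hardly vary. Step 2 removes such components. It is the minimum--norm form of the discrepancy principle (see Engl et al., 1996), with the discrepancy measured by a quantile as in Rousseeuw (1984).

\section{Consistency and robustness results}\label{sec:res}

Some of the results concern elliptical designs, through the following assumptions.
\begin{enumerate}
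\item[\textbf{A2}] $X=x_0+SZ$, where $x_0\in L^2$, $Z$ is a centred Gaussian element of $L^2$ with injective covariance operator $\Gamma$, and $S>0$ is independent of $Z$.
\item[\textbf{A3}] For some $q>0$, $\liminf_{t\to\infty}t^q\,\PP(t\le S\le2t)>0$.
\end{enumerate}
Assumption \textbf{A2} implies \textbf{A1}. Elliptical processes of infinite rank are scale mixtures of Gaussian ones (Boente et al., 2014). A Student process with $q$ degrees of freedom, for which $q/S^2$ has a chi--square distribution with $q$ degrees of freedom, satisfies \textbf{A3}.

Our first result needs no moments of $X$ and no regularity of the slope beyond $\beta_0\in\HH$.

\begin{theorem}\label{th:cons}
Under \textbf{A1}, for every $\theta_0\in\Theta$ and every choice of $\kappa$ and $(K_j)$, the estimator computed from clean data satisfies $|\widehat\alpha-\alpha_0|+\|\wb-\beta_0\|_\HH\to0$ almost surely.
\end{theorem}

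\begin{remark}
Theorem 3.2 in the August 2023 version of Boente and Valdora (2023) asserts this conclusion for unpenalized sieve estimators whenever the dimension satisfies $k_n\to\infty$ and $k_n/n\to0$. That statement needs further hypotheses. Their Lemma A.8 treats a Sobolev unit sphere as compact in $L^2$, but this sphere is not closed in $L^2$.

For a counterexample, take unit weights, $\theta_0=0$, $k_n=\lceil\sqrt n\rceil$, the cosine basis $(\phi_j)$, and $X=\sum_j\lambda_j^{1/2}\xi_j\phi_j$ with independent standard normal $\xi_j$. The fitted coefficients are $\lambda_j^{-1/2}\widehat c_j$, where $\widehat c$ is the slope fitted to the covariates $(\xi_1,\dots,\xi_{k_n})$. The law of $\widehat c$ does not involve the $\lambda_j$, and it is spherical if ties are broken after a uniform random rotation. Also $\widehat c\ne0$ almost surely, because at slope zero the gradient is a non--trivial combination of the two class sums of these covariates. Thus $\widehat c_{k_n}\ne0$ almost surely, and the last coefficient diverges in probability if $\lambda_j\to0$ fast enough.
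\end{remark}

We turn to contaminated samples. Write $f_0=f_{\theta_0}$ and $p_0=p_{\theta_0}$, and define, for $0<\epsilon<1$,
\begin{equation}\label{eq:D}
D(\theta)=\int\max\left(\frac{p_0}{p_\theta},\frac{1-p_0}{1-p_\theta}\right)d\mu,\qquad
b(\epsilon)=\sup\{\|\beta-\beta_0\|_\HH:(1-\epsilon)D(\theta)<1\}.
\end{equation}
If $(1-\epsilon)D(\theta)<1$, a proportion of outliers smaller than $\epsilon$ can turn $P_0$ into an exact logistic model with parameter $\theta$ and another design. This yields a two--point bound of the kind used by He and Simpson (1993).

\begin{theorem}\label{th:lower}
Let $\theta_0\in\Theta$ and let $\mu$ satisfy \textbf{A1}.
\begin{enumerate}
\item[(a)] If an estimator is consistent at all designs equivalent to $\mu$, then $B(\epsilon)\ge b(\epsilon)$ for all $\epsilon\in(0,1)$.
\item[(b)] If $\E e^{t\|X\|}<\infty$ for every $t$, in particular if $X$ is bounded or Gaussian, then $b(\epsilon)=\infty$ for all $\epsilon>0$. Hence every consistent estimator has breakdown point zero.
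\item[(c)] If $\mu$ is Gaussian, every estimator that is consistent at all Gaussian designs already has breakdown point zero.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (c) is visible at modest frequencies. In the simulation model of Boente and Valdora (2023), the eigenvalues are $j^{-2}$ and $\|\beta_0\|\approx1.19$. By \eqref{eq:gauss} below, 10\% of outliers can produce an exact logistic sample with Gaussian covariates whose slope is $\beta_0$ plus the tenth eigenfunction.
\end{remark}

The next two theorems are the main results. The first shows that the obstruction in Theorem \ref{th:lower}(a) is the only one.

\begin{theorem}\label{th:general}
Let $\HH=L^2$, let $\theta_0\in\Theta$ and let $\mu$ satisfy \textbf{A1}.
\begin{enumerate}
\item[(a)] A consistent estimator with positive breakdown point at $P_0$ exists if and only if $b(\epsilon)<\infty$ for some $\epsilon>0$.
\item[(b)] A consistent estimator that is bias--robust at $P_0$ exists if and only if $b(0+)=0$.
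\end{enumerate}
More precisely, there is a sequence $(K_j^0)$, depending on $P_0$, with the following property. If $K_j\ge K_j^0$ for all large $j$, then $\wb$ has breakdown point at least $1-\kappa$ under the condition in (a), and it is bias--robust under the condition in (b).
\end{theorem}

Thus the supremum of the breakdown points of consistent estimators at a given model is either $0$ or $1$. For elliptical designs the conditions become explicit, the uniform norm is also covered, and the tuning does not depend on the unknown parameters.

\begin{theorem}\label{th:ell}
Let $\HH$ be $L^2$ or $C([0,1])$, and assume \textbf{A2}.
\begin{enumerate}
\item[(a)] If $\E e^{tS^2}<\infty$ for some $t>0$, every consistent estimator has breakdown point zero, for all $\theta_0$, $x_0$ and $\Gamma$.
\item[(b)] If $\E e^{tS^2}=\infty$ for all $t>0$, there is a sequence $(K_j)$, depending only on the law of $S$, for which $\wb$ is bias--robust and has breakdown point at least $1-\kappa$, for all $\theta_0$, $x_0$ and $\Gamma$.
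\item[(c)] Under \textbf{A3}, the conclusion of (b) holds whenever $K_j\ge j^\gamma$ for some $\gamma>q+1$ and all large $j$. In particular, the choice $K_j=2^{j-1}$ works simultaneously for all Student processes.
\end{enumerate}
\end{theorem}

Since $\E e^{\langle X-x_0,u\rangle}=\E e^{\langle\Gamma u,u\rangle S^2/2}$, case (b) occurs exactly when no non--zero projection of $X$ has an exponential moment. The dependence on the law of $S$ in (b) cannot be removed by any estimator.

\begin{proposition}\label{pr:nouniv}
Fix $\theta_0$, $x_0$ and $\Gamma$. For every consistent estimator there is a design satisfying \textbf{A2}, with $\E S=\infty$, at which its breakdown point is zero.
\end{proposition}

\begin{remark}[\textbf{Comments on assumptions}]
Ellipticity is not needed for $b(0+)=0$. Suppose that, for any linearly independent $u$ and $v$, the pair $(\langle X,u\rangle,\langle X,v\rangle)$ has a density on $\R^2$ bounded below by $c(1+|z|)^{-C}$ for some $c,C>0$. This holds, for example, when the scores of $X$ in an orthonormal basis are independent scaled Student variables. If $\beta$ is not a multiple of $\beta_0$, integrating over $\{|\langle X,\beta_0\rangle|\le1\}$ gives $D(\theta)=\infty$. The other parameters form a finite--dimensional space, on which $D(\theta_l)\to1$ implies $f_{\theta_l}\to f_0$ in probability and hence $\theta_l\to\theta_0$.

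The one--sided form of the contamination is needed. For every design, every $M$ and the cosine basis $(\phi_k)$, the law with parameter $\theta_0+(0,M\phi_k)$ tends to $P_0$ in total variation. So no consistent estimator resists an adversary who can also delete clean observations. In this respect our results resemble the convergence of heuristic regularization rules under restrictions on the noise (Kindermann and Neubauer, 2008). Here the restriction comes from the clean data, and the outliers are arbitrary. Large covariates are also useful in Diakonikolas et al.\ (2026), in a finite--dimensional model where only the responses are contaminated.
\end{remark}

\subsection{Rates for the maximum bias}

Let $\HH=L^2$, and let $\mu_*$ be the law of a Student process with $q>1$ degrees of freedom, centre $x_0=0$ and scatter $\Gamma$. For $0<r\le1$ and $M\ge1$, let $\mathcal P_{r,M}$ be the set of laws $P_{\theta,\mu}$ such that
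\[
\tfrac12\mu_*\le\mu\le2\mu_*,\qquad|\alpha|\le M,\qquad\beta=\Gamma^{r/2}v\ \text{ with }\|v\|\le M,\qquad\|\Gamma^{1/2}\beta\|\ge1/M .
\]
Under this smoothness condition, the classical accuracy for recovering $\beta$ from $\Gamma^{1/2}\beta$ with a known noise level $\epsilon$ is $\epsilon^{r/(1+r)}$ (Engl et al., 1996). We ask which fraction $c$ of this exponent a single estimator can keep, in the sense that
\begin{equation}\label{eq:rate}
\sup_{P_0\in\mathcal P_{r,M}}B(\epsilon,P_0)=O\big(\epsilon^{\,cr/(1+r)}\big)\quad\text{as }\epsilon\downarrow0,\qquad\text{for all }r\in(0,1]\text{ and }M\ge1 .
\end{equation}

\begin{theorem}\label{th:rate}
\begin{enumerate}
\item[(a)] If $0<c<1/(q+1)$, then $\wb$ satisfies \eqref{eq:rate} when $K_j=\lceil j^\gamma\rceil$ with $q+1<\gamma<1/c$.
\item[(b)] If $c>1/(q+1)$, no estimator satisfies \eqref{eq:rate}, even one that knows $\mu_*$.
\end{enumerate}
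\end{theorem}

Bias--robustness itself costs nothing asymptotically on clean data. Given any estimator $\bar\beta$, for instance a rate--optimal one, let $\beta^\star=\bar\beta$ if $\|\bar\beta-\wb\|\le a_{\wj}$, and $\beta^\star=\wb$ otherwise.

\begin{corollary}\label{co:eff}
Let $(K_j)$ be as in Theorem \ref{th:rate}(a). Then $\beta^\star$ is consistent, has the same breakdown point as $\wb$, and is bias--robust wherever $\wb$ is. If the data are clean, $P_0\in\mathcal P_{r,M}$ and $\|\bar\beta-\beta_0\|=o_\PP(1/\log n)$, then $\PP(\beta^\star=\bar\beta)\to1$.
\end{corollary}

\section{Conclusion}\label{sec:concl}

Whether a functional logistic slope can be estimated both consistently and robustly is decided by the function $b$ in \eqref{eq:D}. For elliptical covariates it is decided by the existence of exponential moments. Under Gaussian or bounded covariates no choice of loss, weights, basis or penalty gives both properties, so one must restrict the slopes, bound the contamination in advance, or be content with predictions. Under heavy tails both are available, because the clean high leverage curves limit what added observations can imitate.

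The estimator was designed to settle the existence question. It involves non--convex searches, the cutoff $n^{1/10}$ was not optimized, and we have not studied its numerical performance. A practical version, and the boundary case $c=1/(q+1)$ in Theorem \ref{th:rate}, remain open.

\appendix
\section{Appendix}

Expectations are taken under $P_0$ unless otherwise stated, and convergence in probability of functions of $X$ refers to $\mu$. Define
\begin{align*}
\pi^2(\theta)&=\E\,w(X)(p_\theta-p_0)^2, & \tau_j(\theta)&=\E\min(1,j|f_\theta|),\\
\chi(\theta)&=\E e^{-sf_\theta}, & \chi_K(\theta)&=\E\min(e^{-sf_\theta},K)\,\ind\{\|X\|\le K^2\}.
\end{align*}
Conditioning on $X$ shows that $L(\theta)=\E\,w(X)(y-p_\theta)^2$ equals $L(\theta_0)+\pi^2(\theta)$, and that
\begin{align}
1+\chi(\theta)&=\E\left(\frac{p_0}{p_\theta}+\frac{1-p_0}{1-p_\theta}\right)=D(\theta)+\E\min\left(\frac{p_0}{p_\theta},\frac{1-p_0}{1-p_\theta}\right),\label{eq:chiD}\\
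\chi(\theta)\ge\chi_K(\theta)&\ge\E\min(p_0,1-p_0)\min(e^{|f_\theta|},K)\,\ind\{\|X\|\le K^2\}.\label{eq:chilow}
\end{align}
The conditional probability of the label $y$ is $F(sf_\theta)$. Since $\log F$ is $1$--Lipschitz,
\begin{equation}\label{eq:lip}
F(sf_0)\le e^{|f_\theta-f_0|}F(sf_\theta),\qquad\text{and so}\qquad D(\theta)\le\E e^{|f_\theta-f_0|}.
\end{equation}
We often use that a bounded sequence $(\theta_l)$ has a subsequence converging weakly in $\R\times L^2$, along which $f_{\theta_l}$ converges pointwise.

\subsection{Some preliminary results}

The first lemma is used in all the lower bounds.

\begin{lemma}\label{le:mix}
Let $P$ be a probability with $P\ge cP_0$ for some $c>1-\epsilon$. Then, for every estimator and every $t$,
$P^n(\|T_n-\beta_0\|_\HH>t)\le\PP(\Delta_n(\epsilon)>t)+o(1)$.
\end{lemma}

\begin{proof}
Write $P=cP_0+(1-c)Q$ with $Q$ a probability. Generate each observation by taking the next clean one with probability $c$, and a draw from $Q$ otherwise. By the law of large numbers, the sample lies in $\ZZ_n(\epsilon)$ with probability tending to one.
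\end{proof}

The next lemma is the Kadec--Klee property. Adding moduli of continuity to the uniform norm in order to obtain it is a classical renorming device.

\begin{lemma}\label{le:kadec}
Let $\theta_l,\theta\in\Theta$. If $\theta_l\to\theta$ weakly in $\R\times L^2$ and $\limsup|\theta_l|\le|\theta|$, then $|\theta_l-\theta|\to0$.
\end{lemma}

\begin{proof}
We have $\alpha_l\to\alpha$, so $\limsup J(\beta_l)\le J(\beta)$. For $\HH=L^2$, expand $\|\beta_l-\beta\|^2$. For $\HH=C([0,1])$, the averages of $\beta_l$ over intervals converge to those of $\beta$. Hence $\|\beta\|_\infty\le\liminf\|\beta_l\|_\infty$ and $\omega_k(\beta)\le\liminf\omega_k(\beta_l)$. Together with the bound on $J$, this forces $\omega_k(\beta_l)\to\omega_k(\beta)$ for each $k$. The sequence is therefore bounded and equicontinuous, and the Arzel\`a--Ascoli theorem gives uniform convergence.
\end{proof}

Let $\PP_m$ be the empirical measure of the first $m$ clean observations, and put $R_m=m^{1/9}$.

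\begin{lemma}\label{le:ulln}
On an event $\Omega_0$ of probability one, the following four quantities tend to zero, where $K$ and $j$ range over positive integers:
\begin{gather*}
R_m^2\sup_{|\theta|\le R_m}\big|(\PP_m-P_0)\,w(X)(y-p_\theta)^2\big|,\qquad
\max_{j\le R_m}\ \sup_{|\theta|\le3R_m}\big|(\PP_m-P_0)\min(1,j|f_\theta|)\big|,\\
\max_{K\le R_m}\ \sup_{|\theta|\le R_m}\big|(\PP_m-P_0)\min(e^{-sf_\theta},K)\,\ind\{\|X\|\le K^2\}\big|,\qquad
\big|\PP_me^{-sf_0}-1\big| .
\end{gather*}
\end{lemma}

\begin{proof}
The last one is the strong law of large numbers. For the others, let $h:\R\to[0,A]$ be $\ell$--Lipschitz, and let $v:L^2\to[0,1]$ satisfy $v(x)\max(1,\|x\|)\le T$. We claim that, with probability at least $1-m^{-4}$,
\begin{equation}\label{eq:rad}
\sup_{|\theta|\le R}\big|(\PP_m-P_0)\,v(X)h(sf_\theta)\big|\le\frac{8\ell RT+2A+A\sqrt{2\log m}}{\sqrt m}.
\end{equation}
Write $v_i=v(X_i)$ and let $\zeta_i$ be independent random signs. The Cauchy--Schwarz inequality gives $\E\sup_{|\theta|\le R}|\sum_i\zeta_iv_is_if_\theta(X_i)|\le2RT\sqrt m$. When $v_i>0$, the map $t\mapsto v_i\{h(t/v_i)-h(0)\}$ is $\ell$--Lipschitz and vanishes at zero. By the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12), composing with these maps multiplies the expectation by at most $2\ell$. Symmetrization then bounds the mean of the left side of \eqref{eq:rad} by $(8\ell RT+2A)/\sqrt m$, and the bounded differences inequality proves the claim.

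Apply \eqref{eq:rad} with $R=3R_m$ and the following choices of $(h(t),v(x))$:
\[
\big(F(-t)^2,\,w(x)\big),\quad\big(\min(1,j|t|),\,\ind\{\|x\|\le R_m\}\big),\quad\big(\min(e^{-t},K),\,\ind\{\|x\|\le K^2\}\big).
\]
The bounds are of order $R_m/\sqrt m$, $R_m^3/\sqrt m$ and $R_m^4/\sqrt m$. There are at most $2R_m+1$ choices, so the Borel--Cantelli lemma applies. The indicator in the second choice can be dropped, because $(\PP_m+P_0)(\|X\|>R_m)\to0$ almost surely.
\end{proof}

The following lemma collects all that we use about the estimator.

\begin{lemma}\label{le:basic}
For each outcome in $\Omega_0$ there is a sequence $e_n\to0$ such that the following holds for all large $n$, all $\epsilon\in[0,1-\kappa)$ and all samples in $\ZZ_n(\epsilon)$. Write $j=\wj$.
\begin{enumerate}
\item[(a)] $\chi_{K_j}(\wt)\le(1+a_j)/(1-\epsilon)+e_n$.
\item[(b)] If an integer $i>|\theta_0|$ satisfies $K_i\le n^{1/10}$ and $\epsilon(2i^2+K_i)+e_n<a_i$, then $j\ge i$ and $\pi^2(\wt)\le(a_j+e_n)/j^2+2\epsilon$.
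\item[(c)] If $\theta\in\Theta$ and $(1-\epsilon)\{1-\tau_j(\theta-\wt)-e_n\}\ge\kappa$, then $|\wh|\le|\theta|+1/j$.
\item[(d)] $\tau_i(\wh-\wt)\le1-(\kappa-\epsilon)/2+e_n$ for every positive integer $i\le j/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $e_n$ be twice the supremum, over $m\ge\kappa n$, of the four quantities in Lemma \ref{le:ulln}. Now put $m=\lceil(1-\epsilon)n\rceil\ge\kappa n$. For large $n$ we have $j\le K_j\le n^{1/10}\le R_m$.

(a) In $Q_{n,K_j}(\wt)$, keep only the terms of the $m$ clean observations with $\|X_i\|\le K_j^2$, and use \eqref{eq:accept}.

(b) The terms of $L_n$ lie in $[0,1]$, so $|L_n(\theta)-L(\theta)|\le\epsilon+e_n/(2R_m^2)$ for $|\theta|\le R_m$. Since $\theta_0$ minimizes $L$,
\[
L_n(\theta_0)-\inf_{|\vartheta|<i}L_n(\vartheta)\le2\epsilon+e_n/i^2<a_i/i^2 .
\]
Also $Q_{n,K_i}(\theta_0)\le1+e_n+\epsilon K_i<1+a_i$. Thus $\theta_0$ is acceptable at level $i$, and $j\ge i$. Then $|\theta_0|<j$, so $L_n(\wt)<L_n(\theta_0)+a_j/j^2$, which gives the bound on $\pi^2(\wt)$.

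(c) If $|\theta|\ge j$, use $|\wh|<j+1/j$. Otherwise $|\theta-\wt|\le2R_m$. The number of clean observations with $|f_{\theta-\wt}|<1/j$ is then at least $m\{1-\PP_m\min(1,j|f_{\theta-\wt}|)\}\ge\kappa n$. Hence $\theta\in\mathcal C_n$.

(d) We may assume $\epsilon<\kappa$. At least $(\kappa-\epsilon)n\ge(\kappa-\epsilon)m$ of the $m$ clean observations satisfy $i|f_{\wh-\wt}|\le1/2$. So $\PP_m\min(1,i|f_{\wh-\wt}|)\le1-(\kappa-\epsilon)/2$, and $|\wh-\wt|\le3j\le3R_m$.
\end{proof}

We now reduce robustness to a property of $P_0$ in which outliers do not appear. Call a sequence $(j_l,\theta_l)$ \emph{admissible} if
\[
j_l\to\infty,\qquad|\theta_l|\le j_l,\qquad\limsup_l\chi_{K_{j_l}}(\theta_l)<\infty .
\]
Call it \emph{exact} if, in addition, this upper limit is at most $1$ and $f_{\theta_l}\to f_0$ in probability. A \emph{companion} of it is a sequence $\theta_l'\in\Theta$ with $\tau_{j_l}(\theta_l'-\theta_l)\to0$.

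\begin{lemma}\label{le:reduce}
Assume \textbf{A1}.
\begin{enumerate}
\item[(a)] If every admissible sequence has a bounded companion, then $\wb$ has breakdown point at least $1-\kappa$.
\item[(b)] If every exact sequence has a companion with $|\theta_l'-\theta_0|\to0$, then $\wb$ is bias--robust.
\end{enumerate}
\end{lemma}

\begin{proof}
If $B(\epsilon)>t$, then $\Delta_n(\epsilon)>t$ infinitely often for some outcome in $\Omega_0$. So there are samples to which Lemma \ref{le:basic} applies, with $n$ arbitrarily large, $e_n$ arbitrarily small and $|\wh-\theta_0|>t$. We choose a sequence of such samples, possibly from different outcomes, with $n\to\infty$ and $e_n\to0$. The corresponding statistics are denoted by $j_l$, $\wt_l$ and $\wh_l$.

(a) Suppose that $B(\epsilon)=\infty$ for some $\epsilon<1-\kappa$, and choose the samples so that $|\wh_l|\to\infty$. Then $j_l\ge|\wh_l|/2\to\infty$, and $(j_l,\wt_l)$ is admissible by Lemma \ref{le:basic}(a). If $(\theta_l')$ is a bounded companion, Lemma \ref{le:basic}(c) gives $|\wh_l|\le|\theta_l'|+1$ for large $l$. This is a contradiction.

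(b) Suppose that $B(0+)>t>0$, and choose the samples with $\epsilon_l\to0$ and $|\wh_l-\theta_0|>t$. Lemma \ref{le:basic}(b) eventually applies to each fixed $i>|\theta_0|$, so $j_l\to\infty$ and $\pi(\wt_l)\to0$. As $w>0$, it follows that $f_{\wt_l}\to f_0$ in probability. By Lemma \ref{le:basic}(a), the sequence $(j_l,\wt_l)$ is exact.

Using a companion that converges to $\theta_0$, Lemma \ref{le:basic}(c) gives $\limsup|\wh_l|\le|\theta_0|$. Let $\theta^*\in\R\times L^2$ be a weak limit point of $(\wh_l)$. Lemma \ref{le:basic}(d) and bounded convergence give $\tau_i(\theta^*-\theta_0)\le1-\kappa/2$ for every $i$. Letting $i\to\infty$, we get $\mu(f_{\theta^*-\theta_0}=0)\ge\kappa/2$, so $\theta^*=\theta_0$ by \textbf{A1}. Lemma \ref{le:kadec} now yields $|\wh_l-\theta_0|\to0$, a contradiction.
\end{proof}

Heavy tails enter through the last lemma. Let $\mu_*$ be a design satisfying \textbf{A2}. Given $\theta$, write $\beta=c\beta_0+u$ with $\langle\Gamma u,\beta_0\rangle=0$, and put
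\[
\Pi\theta=(\alpha+\langle x_0,u\rangle,\,c\beta_0),\qquad\sigma(\theta)=\langle\Gamma u,u\rangle^{1/2}.
\]
Under $\mu_*$ we have $f_\theta-f_{\Pi\theta}=\sigma(\theta)SN$, where $N$ is standard normal and independent of $(S,\langle Z,\beta_0\rangle)$. Define
\[
\Psi(\sigma,K)=\E\big[S^{-1}\,\ind\{1\le S\le K\}\min(e^{\sigma S|N|},K)\big].
\]
This function is non--decreasing in both arguments and depends only on the law of $S$.

\begin{lemma}\label{le:ell}
Let $\mu_*/2\le\mu\le2\mu_*$. There are constants $c_0,C_0>0$, depending only on $\mu_*$ and on an upper bound for $|\theta_0|$, such that for all $\theta$, $K$ and $j$,
\[
\chi_K(\theta)\ge c_0\Psi(\sigma(\theta),K)-C_0,\qquad\tau_j(\theta-\Pi\theta)\le2\,\E\min\{1,j\sigma(\theta)S|N|\}.
\]
\end{lemma}

\begin{proof}
The second inequality is immediate. For the first it suffices to take $\mu=\mu_*$. Consider the event
\[
G=\{1\le S\le K,\ \ S|\langle Z,\beta_0\rangle|\le1,\ \ Nf_{\Pi\theta}\ge0\}.
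\]
On $G$ we have $|f_0|\le|f_0(x_0)|+1$, so $\min(p_0,1-p_0)$ is bounded below. We also have $|f_\theta|\ge\sigma(\theta)S|N|$ on $G$. The variable $f_{\Pi\theta}$ is a function of $(S,\langle Z,\beta_0\rangle)$, so for $1\le S\le K$,
\[
\PP(G\mid S,|N|)\ge\tfrac12\PP\big(|\langle Z,\beta_0\rangle|\le1/S\mid S\big)\ge\frac{\PP(|\langle Z,\beta_0\rangle|\le1)}{2S}.
\]
Restricting \eqref{eq:chilow} to $G$ and omitting the indicator of $\|X\|\le K^2$ thus gives at least $c_0\Psi(\sigma(\theta),K)$. On $G$, the inequality $\|X\|>K^2$ implies $\|x_0\|+\|Z\|>K$. Restoring the indicator therefore costs at most $K\,\PP(\|x_0\|+\|Z\|>K)\le\|x_0\|+\E\|Z\|=C_0$.
\end{proof}

\subsection{Proof of Theorems \ref{th:cons}, \ref{th:lower} and \ref{th:general}}

\begin{proof}[Proof of Theorem \ref{th:cons}]
Fix an outcome in $\Omega_0$ and take $\epsilon=0$. By Lemma \ref{le:basic}(b), $\wj\to\infty$ and $\wj^{\,2}\pi^2(\wt)\to0$. Hence $\wj(p_{\wt}-p_0)\to0$ in probability. Since $0<p_0<1$ and $F^{-1}$ is differentiable, also $\wj(f_{\wt}-f_0)\to0$ in probability. So $\tau_{\wj}(\theta_0-\wt)\to0$, that is, the constant sequence $\theta_0$ is a companion. The last paragraph of the proof of Lemma \ref{le:reduce} gives $|\wh-\theta_0|\to0$.
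\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
(a) Given $t<b(\epsilon)$, choose $\theta$ with $(1-\epsilon)D(\theta)<1$ and $\|\beta-\beta_0\|_\HH>t$. Let $\mu_1$ have density $\max\{p_0/p_\theta,(1-p_0)/(1-p_\theta)\}/D(\theta)$ with respect to $\mu$. Then $\mu_1$ is equivalent to $\mu$, so it satisfies \textbf{A1}, and $P_{\theta,\mu_1}\ge P_0/D(\theta)$. Consistency at $\mu_1$ and Lemma \ref{le:mix} give
\begin{equation}\label{eq:toone}
\PP(\Delta_n(\epsilon)>t)\to1 .
\end{equation}

(b) Fix $M>0$ and let $u_k(t)=M\sqrt2\cos(k\pi t)$, so that $\|u_k\|_\HH\ge M$ and $u_k\to0$ weakly. By \eqref{eq:lip} and dominated convergence, with bound $e^{M\|X\|}$, we have $D(\theta_0+(0,u_k))\to1$. Hence $b(\epsilon)\ge M$ for every $M$. Gaussian designs satisfy the hypothesis by Fernique's theorem.

(c) Let $\mu$ have mean $x_0$ and covariance $\Gamma$. Take $u\in\HH$ with $\sigma=\langle\Gamma u,u\rangle^{1/2}\in(0,1)$, and put $N=\langle X-x_0,u\rangle/\sigma$ and $\theta_1=\theta_0+(-\langle x_0,u\rangle,u)$. Then $f_{\theta_1}-f_0=\sigma N$. Let $\mu_1$ have density $\sqrt{1-\sigma}\,e^{\sigma N^2/2}$ with respect to $\mu$. This changes the variance of $N$ to $1/(1-\sigma)$ and leaves the independent component $X-N\Gamma u/\sigma$ unchanged, so $\mu_1$ is Gaussian. By \eqref{eq:lip},
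\begin{equation}\label{eq:gauss}
\frac{dP_{\theta_1,\mu_1}}{dP_0}\ge\sqrt{1-\sigma}\,e^{\sigma N^2/2-\sigma|N|}\ge\sqrt{1-\sigma}\,e^{-\sigma/2}\ge1-\sigma .
\end{equation}
For $u=u_k$ we have $\sigma\to0$, because $\Gamma$ is compact. Lemma \ref{le:mix} then gives $B(\epsilon)\ge M$ for all $\epsilon>0$ and all $M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:general}]
Both conditions are necessary by Theorem \ref{th:lower}(a). The estimator $\wb$ is consistent by Theorem \ref{th:cons}, so it remains to verify the hypotheses of Lemma \ref{le:reduce}.

\textsl{Step 1.} We show that for each $j$ there is $K_j^0$ with the following property. If $K\ge K_j^0$, $|\theta|\le j$ and $\chi_K(\theta)\le j$, then some $\theta'\in\Theta$ satisfies
\begin{equation}\label{eq:comp}
\chi(\theta')\le\chi_K(\theta)+1/j\qquad\text{and}\qquad\tau_j(\theta'-\theta)\le1/j .
\end{equation}
Otherwise there are counterexamples $(K^{(l)},\theta_l)$ with $K^{(l)}\to\infty$. Along a subsequence, $\theta_l$ converges weakly to some $\theta'$ and $\chi_{K^{(l)}}(\theta_l)$ converges to some $c$. Fatou's lemma gives $\chi(\theta')\le c$, and bounded convergence gives $\tau_j(\theta'-\theta_l)\to0$. So \eqref{eq:comp} holds for large $l$, a contradiction.

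Assume from now on that $K_j\ge K_j^0$ for large $j$. Then every admissible sequence has a companion $\theta_l'=(\alpha_l',\beta_l')$ with $\limsup\chi(\theta_l')\le\limsup\chi_{K_{j_l}}(\theta_l)$.

\textsl{Step 2.} Suppose that $b(\epsilon_0)<\infty$. Since $1/p_\theta=1+e^{-f_\theta}$ and $1/(1-p_\theta)=1+e^{f_\theta}$, the function $D$ is convex. Moreover $D\ge D(\theta_0)=1$. If $D(\theta)\le M$ and $t=\epsilon_0/M$, then $D(\theta_0+t(\theta-\theta_0))\le1+\epsilon_0<1/(1-\epsilon_0)$. Hence $\|\beta-\beta_0\|\le Mb(\epsilon_0)/\epsilon_0$.

By \eqref{eq:chiD} we have $D\le1+\chi$, so the slopes $\beta_l'$ are bounded. If $|\alpha_l'|\to\infty$ along a subsequence, then $|f_{\theta_l'}|\to\infty$ pointwise, and \eqref{eq:chilow} with Fatou's lemma gives $\chi(\theta_l')\to\infty$, which is impossible. So the companion is bounded and Lemma \ref{le:reduce}(a) applies.

\textsl{Step 3.} Suppose that $b(0+)=0$ and that the sequence is exact. Then $\limsup\chi(\theta_l')\le1$ and $f_{\theta_l'}\to f_0$ in probability. By Fatou's lemma, the last term of \eqref{eq:chiD} at $\theta_l'$ has lower limit at least $1$. Therefore $D(\theta_l')\to1$, and $\limsup\|\beta_l'-\beta_0\|\le b(\epsilon)$ for every $\epsilon>0$. Thus $\beta_l'\to\beta_0$, and the convergence of $f_{\theta_l'}$ gives $\alpha_l'\to\alpha_0$. Lemma \ref{le:reduce}(b) applies.
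\end{proof}

\subsection{Proof of Theorem \ref{th:ell} and Proposition \ref{pr:nouniv}}

\begin{proof}[Proof of Theorem \ref{th:ell}]
(a) Take $u_k$ as in the proof of Theorem \ref{th:lower}(b), and put $\theta_k=\theta_0+(-\langle x_0,u_k\rangle,u_k)$ and $\sigma_k^2=\langle\Gamma u_k,u_k\rangle\to0$. By \eqref{eq:lip}, $D(\theta_k)\le\E e^{\sigma_kS|N|}$. This tends to $1$ by dominated convergence, since $\E e^{\sigma S|N|}\le2\E e^{\sigma^2S^2/2}<\infty$ for small $\sigma$. Hence $b(\epsilon)=\infty$ for all $\epsilon>0$, and Theorem \ref{th:lower}(a) applies.

For (b) and (c), we first show that it suffices to have
\begin{equation}\label{eq:T}
\Psi(\eta/j,K_j)\to\infty\quad\text{as }j\to\infty,\qquad\text{for every }\eta>0 .
\end{equation}
Let $(j_l,\theta_l)$ be admissible. By Lemma \ref{le:ell}, $\Psi(\sigma(\theta_l),K_{j_l})$ is bounded, so \eqref{eq:T} forces $j_l\sigma(\theta_l)\to0$. By the same lemma, $\Pi\theta_l$ is then a companion. It lies in the space $\R\times\operatorname{span}(\beta_0)$, of dimension at most two.

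Suppose that this companion is unbounded. Along a subsequence, $|\Pi\theta_l|\to\infty$ and $\Pi\theta_l/|\Pi\theta_l|$ has a non--zero limit. By \textbf{A1}, $|f_{\Pi\theta_l}|\to\infty$ almost surely, so $|f_{\theta_l}|\to\infty$ in probability. By \eqref{eq:chilow} and Fatou's lemma, this contradicts admissibility. Hence the companion is bounded. If the sequence is exact, every limit point $\theta^*$ of $\Pi\theta_l$ has $f_{\theta^*}=f_0$ almost surely, so $\Pi\theta_l\to\theta_0$. Both parts of Lemma \ref{le:reduce} apply.

(b) For each $\sigma>0$, monotone convergence gives
\[
\lim_{K\to\infty}\Psi(\sigma,K)\ge\E\big[S^{-1}e^{\sigma^2S^2/2}\,\ind\{S\ge1\}\big]=\infty .
\]
We can thus choose $K_j$ with $\Psi(j^{-2},K_j)\ge j$ for $j\ge2$, and then \eqref{eq:T} holds.

(c) Put $t_j=j(\log K_j)/\eta$. For large $j$ we have $j\le K_j^{1/\gamma}$, so $1\le t_j\le K_j/2$. Restricting the expectation to $\{t_j\le S\le2t_j,\ |N|\ge1\}$ and using \textbf{A3}, we find constants $c,c'>0$, not depending on $j$, such that
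\[
\Psi(\eta/j,K_j)\ge c\,K_j\,t_j^{-q-1}\ge c'\,\frac{K_j^{1-(q+1)/\gamma}}{(\log K_j)^{q+1}}\longrightarrow\infty .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:nouniv}]
We construct finitely supported laws $G_k$ for $S$, starting from the point mass $G_1=\delta_1$. Under $G_k$ we have $b\equiv\infty$, by the proof of Theorem \ref{th:ell}(a). By \eqref{eq:toone}, there is $n_k>n_{k-1}$, with $n_0=0$, such that the event $A_k=\{\Delta_{n_k}(1/(k+1))>k\}$ has probability at least $1/2$ under $G_k$. Put $c_k=2^{-k-1}/n_k$ and $G_{k+1}=(1-c_k)G_k+c_k\delta_{k/c_k}$.

These laws converge in total variation to a law $G$ with $G\ge\{1-1/(2n_k)\}G_k$ for every $k$. The law of the first $n_k$ clean observations under $G$ is therefore at least one half of their law under $G_k$. So $\PP(A_k)\ge1/4$ under $G$ for all $k$, and $B(\epsilon)=\infty$ for all $\epsilon>0$. Finally, $G\ge G_{k+1}/2$ gives $\E S\ge k/2$ for all $k$.
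\end{proof}

\subsection{Proof of Theorem \ref{th:rate} and Corollary \ref{co:eff}}

\begin{proof}[Proof of Theorem \ref{th:rate}(a)]
Let $P_0\in\mathcal P_{r,M}$. The constants $C$, and the meaning of ``small'', depend only on $\mu_*$, $r$, $M$, $\kappa$, $\gamma$ and $c$. Put $i=\lfloor\epsilon^{-c}\rfloor$. Since $2<\gamma<1/c$, we have $\epsilon(2i^2+K_i)=o(a_i)$ as $\epsilon\downarrow0$. So for small $\epsilon$ and large $n$, Lemma \ref{le:basic}(b) gives $j=\wj\ge i$ and
\begin{equation}\label{eq:pi}
\pi^2(\wt)\le2\delta^2,\qquad\text{where }\delta=1/j+\sqrt\epsilon .
\end{equation}
Here $\delta\le C\epsilon^c$. It thus suffices to prove that, whenever \eqref{eq:pi} holds and $\delta$ and $e_n$ are small,
\begin{equation}\label{eq:err}
\|\wb-\beta_0\|\le C\delta^{r/(1+r)} .
\end{equation}

\textsl{Step 1.} Let $d(\theta)^2=\alpha^2+\langle\Gamma\beta,\beta\rangle$. Under $\mu_*$, the variable $f_\theta/d(\theta)$ has the law of $t_1+t_2SN$ with $t_1^2+t_2^2=1$. These laws form a weakly compact family, and none has an atom at zero. Since $\mu\le2\mu_*$, for each $\eta>0$ there is $C_\eta$ such that
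\begin{equation}\label{eq:small}
\mu(|f_\theta|\le t)\ge\eta\quad\Longrightarrow\quad d(\theta)\le C_\eta t .
\end{equation}
By \eqref{eq:pi} and Markov's inequality, there is a set of $\mu$--probability at least $1/2$ on which $\|X\|\le C$ and $w(X)(p_{\wt}-p_0)^2\le8\delta^2$. On this set $w$, $p_0$ and $1-p_0$ are bounded below, so $|f_{\wt}-f_0|\le C\delta$ for small $\delta$. Hence $d(\wt-\theta_0)\le C\delta$.

\textsl{Step 2.} The map $\Pi$ is the $d$--orthogonal projection onto $\R\times\operatorname{span}(\beta_0)$. On this space $|\theta|\le Cd(\theta)$, because $\|\Gamma^{1/2}\beta_0\|\ge1/M$. Therefore $|\Pi\wt-\theta_0|\le C\delta$.

Lemmas \ref{le:basic}(a) and \ref{le:ell} give $\Psi(\sigma(\wt),K_j)\le C$. By \eqref{eq:T}, which was verified in the proof of Theorem \ref{th:ell}(c), $j\sigma(\wt)$ is as small as we wish once $\delta$ is small. Then $\tau_j(\wt-\Pi\wt)\le(1-\kappa)/2$ by Lemma \ref{le:ell}, and Lemma \ref{le:basic}(c) yields $|\wh|\le|\theta_0|+C\delta$.

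\textsl{Step 3.} Lemma \ref{le:basic}(d), applied with the integer $\lfloor j/2\rfloor$, gives $\mu(|f_{\wh-\wt}|\le3/j)\ge\kappa/4$. By \eqref{eq:small} and Step 1, $d(\wh-\theta_0)\le C\delta$. So $u=\wb-\beta_0$ satisfies $\|\Gamma^{1/2}u\|\le C\delta$, and $|\widehat\alpha-\alpha_0|\le C\delta$. With Step 2, this gives $\|\wb\|\le\|\beta_0\|+C\delta$. Write $\beta_0=\Gamma^{r/2}v$. H\"older's inequality gives $\|\Gamma^{r/2}u\|\le\|\Gamma^{1/2}u\|^r\|u\|^{1-r}$, and so
\[
\|u\|^2=\|\wb\|^2-\|\beta_0\|^2-2\langle v,\Gamma^{r/2}u\rangle\le C\delta+C\delta^r\|u\|^{1-r}.
\]
Since $r/(1+r)\le1/2$, this proves \eqref{eq:err}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rate}(b)]
Suppose that an estimator satisfies \eqref{eq:rate} with $c(q+1)>1$, and fix $r\in(0,1]$ with $r/(1+r)<c/2$. Let $(\lambda_k,\psi_k)$ be the eigenvalues and eigenfunctions of $\Gamma$. For $k\ge2$ put
\[
\theta_0=(0,\psi_1),\qquad u=\lambda_k^{r/2}\psi_k,\qquad\theta_1=(0,\psi_1+u),\qquad\sigma=\lambda_k^{(1+r)/2},
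\]
so that $\|u\|=\sigma^{r/(1+r)}$. Let $P_0=P_{\theta_0,\mu_*}$. Under $\mu_*$ we have $f_0=\lambda_1^{1/2}SN_0$ and $g=f_{\theta_1}-f_0=\sigma SN$, where $N_0$ and $N$ are standard normal and $S$, $N_0$, $N$ are independent. The constants below do not depend on $k$.

Let $h=\min(e^{|g|},2)$ and $\bar h=\E h$. Since $\E S<\infty$, we have $1\le\bar h\le1+C\sigma$. The design $\mu_1=h\mu_*/\bar h$ lies between $\mu_*/2$ and $2\mu_*$. Put $P_1=P_{\theta_1,\mu_1}$. For some $M$ and all $k$, we have $P_0\in\mathcal P_{1,M}$ and $P_1\in\mathcal P_{r,M}$.

By \eqref{eq:lip}, $\bar hP_1\ge P_0$ on $\{|g|\le\log2\}$. As $h\ge1$, the total mass $\nu$ of $(P_0-\bar hP_1)_+$ satisfies
\[
\nu\le\E\,|F(f_0+g)-F(f_0)|\,\ind\{|g|>\log2\}.
\]
Given $(S,N)$, the density of $f_0$ is at most $C/S$. Moreover $\int|F(t+g)-F(t)|\,dt=|g|$ and $\PP(S>t)\le Ct^{-q}$. Hence
\[
\nu\le C\sigma\,\E\,|N|\,\ind\{\sigma S|N|>\log2\}\le C\sigma^{q+1}.
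\]
The probability $P=\{\bar hP_1+(P_0-\bar hP_1)_+\}/(\bar h+\nu)$ thus satisfies $P\ge(1-C\sigma)P_0$ and $P\ge(1-C\sigma^{q+1})P_1$. Applying Lemma \ref{le:mix} to both central models, and then \eqref{eq:rate}, we obtain for large $k$
\[
\sigma^{r/(1+r)}=\|u\|\le B(2C\sigma,P_0)+B(2C\sigma^{q+1},P_1)=O\big(\sigma^{c/2}+\sigma^{c(q+1)r/(1+r)}\big).
\]
Both exponents on the right exceed $r/(1+r)$, and $\sigma\to0$ as $k\to\infty$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:eff}]
We always have $\|\beta^\star-\wb\|\le a_{\wj}\le1$, so the breakdown points agree. By Lemma \ref{le:basic}(b), for each $i>|\theta_0|$ and all small enough $\epsilon\ge0$, eventually $\wj\ge i$ throughout $\ZZ_n(\epsilon)$. Since $a_i\to0$, consistency and bias--robustness pass from $\wb$ to $\beta^\star$.

On clean data, \eqref{eq:err} with $\epsilon=0$ shows that eventually $\|\wb-\beta_0\|\le C\wj^{\,-r/(1+r)}\le a_{\wj}/2$. Since $a_{\wj}\ge1/\log(en)$, also $\|\bar\beta-\beta_0\|\le a_{\wj}/2$ with probability tending to one. When both inequalities hold, $\beta^\star=\bar\beta$.
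\end{proof}

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bakushinskii, A. B. (1984). Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion. \emph{USSR Computational Mathematics and Mathematical Physics}, 24:181--182.
\item Bianco, A. and Yohai, V. (1996). Robust estimation in the logistic regression model. \emph{Lecture Notes in Statistics}, 109:17--34.
\item Boente, G., Salibi\'an-Barrera, M., and Tyler, D. E. (2014). A characterization of elliptical distributions and some optimality properties of principal components for functional data. \emph{Journal of Multivariate Analysis}, 131:254--264.
\item Boente, G., Salibi\'an-Barrera, M., and Vena, P. (2020). Robust estimation for semi--functional linear regression models. \emph{Computational Statistics and Data Analysis}, 152:107041.
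\item Boente, G. and Valdora, M. (2023). Robust estimation for functional logistic regression models. arXiv:2308.02786.
\item Cardot, H. and Sarda, P. (2005). Estimation in generalized linear models for functional data via penalized likelihood. \emph{Journal of Multivariate Analysis}, 92:24--41.
\item Croux, C., Flandre, C., and Haesbroeck, G. (2002). The breakdown behavior of the maximum likelihood estimator in the logistic regression model. \emph{Statistics and Probability Letters}, 60:377--386.
\item Croux, C. and Haesbroeck, G. (2003). Implementing the Bianco and Yohai estimator for logistic regression. \emph{Computational Statistics and Data Analysis}, 44:273--295.
\item Denhere, M. and Billor, N. (2016). Robust principal component functional logistic regression. \emph{Communications in Statistics: Simulation and Computation}, 45:264--281.
\item Diakonikolas, I., Gao, C., Kane, D. M., Pensia, A., and Xie, D. (2026). Robust regression with adaptive contamination in response: Optimal rates and computational barriers. arXiv:2604.04228.
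\item Dou, W. W., Pollard, D., and Zhou, H. H. (2012). Estimation in functional regression for general exponential families. \emph{Annals of Statistics}, 40:2421--2451.
\item Engl, H. W., Hanke, M., and Neubauer, A. (1996). \emph{Regularization of Inverse Problems}. Kluwer.
\item Hable, R. and Christmann, A. (2011). On qualitative robustness of support vector machines. \emph{Journal of Multivariate Analysis}, 102:993--1007.
\item Hable, R. and Christmann, A. (2013). Robustness versus consistency in ill-posed classification and regression problems. In \emph{Classification and Data Mining}, pages 27--35. Springer.
\item He, X. and Simpson, D. G. (1993). Lower bounds for contamination bias: Globally minimax versus locally linear estimation. \emph{Annals of Statistics}, 21:314--337.
\item Huber, P. J. (1964). Robust estimation of a location parameter. \emph{Annals of Mathematical Statistics}, 35:73--101.
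\item Kalogridis, I. (2023). Robust and adaptive functional logistic regression. arXiv:2305.01350.
\item Kindermann, S. and Neubauer, A. (2008). On the convergence of the quasioptimality criterion for (iterated) Tikhonov regularization. \emph{Inverse Problems and Imaging}, 2:291--299.
\item Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.
\item Liu, H. and Gao, C. (2019). Density estimation with contamination: Minimax rates and theory of adaptation. \emph{Electronic Journal of Statistics}, 13:3613--3653.
\item Luo, Y. and Gao, C. (2026). Adaptive robust confidence intervals. \emph{Annals of Statistics}, 54:1128--1152.
\item Maronna, R. and Yohai, V. (2013). Robust functional linear regression based on splines. \emph{Computational Statistics and Data Analysis}, 65:46--55.
\item M\"uller, H. G. and Stadtm\"uller, U. (2005). Generalized functional linear models. \emph{Annals of Statistics}, 33:774--805.
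\item Mutis, M., Beyaztas, U., Simsek, G., and Shang, H. (2022). A robust scalar--on--function logistic regression for classification. arXiv:2204.02508.
\item Rousseeuw, P. J. (1984). Least median of squares regression. \emph{Journal of the American Statistical Association}, 79:871--880.
\end{list}

\end{document}
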